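# Distributed relaxed-inertial forward-backward-forward equilibrium seeking converges in all monotone games only under symmetric communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed-inertial stochastic forward-backward-forward algorithm finds variational equilibria of monotone games with shared constraints when the agents exchange multipliers with symmetric weights. We prove that symmetry is necessary. For every irreducible nonsymmetric weight matrix, we construct a bilinear monotone game with a unique variational equilibrium to which the actions almost surely fail to converge, from any initial state. One game defeats all step sizes up to the reciprocal Lipschitz bound and all prescribed schedules with bounded nonnegative inertia, relaxation bounded away from zero and summable reciprocal batch sizes. For certain degenerate graphs, this game depends on a bound on the ratios of the agents' auxiliary step sizes. If the step sizes are fixed first, failure occurs already for decoupled strongly convex quadratic costs, and it extends to proportional-integral variants with a nonsymmetric integral gain. This determines how far such variants must relay messages: exactly $\lfloor N/2\rfloor+1$ hops on a directed ring of $N\ge3$ agents.

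## I. Introduction

In a stochastic generalized Nash equilibrium (GNE) problem, agents minimize expected costs while competing for shared resources, such as the capacity of a market or a road. Without a coordinator, they must also agree on the prices of these resources. The standard mechanism, due to Yi and Pavel [3], gives each agent a copy of the multipliers and drives the copies together through a graph Laplacian.

Combined with Tseng's splitting [5], this mechanism handles every monotone Lipschitz game [4]. Cui, Franci, Grammatico, Shanbhag and Staudigl [1] added sampling, inertia and relaxation, and proved almost sure convergence of the resulting relaxed-inertial stochastic forward-backward-forward (RISFBF) algorithm. Versions for general inclusions appear in [2], [6]. The theorem in [1] assumes symmetric communication weights. The iteration, however, only asks each agent to listen to its neighbors, so it can be run on any directed graph. We ask how much asymmetry the theorem can tolerate.

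Earlier work suggests that it should tolerate a good deal. The closest result is by Gharesifard and Cortés [7]. They showed that the analogous flow for consensus optimization can be unstable when a Laplacian eigenvalue $s$ satisfies $\sqrt3\,|\mathrm{Im}\,s|>\mathrm{Re}\,s$. This obstruction is absent near a symmetric graph. They also removed it on every strongly connected balanced graph, using one gain computed from the graph and a Lipschitz constant. Positive results on balanced graphs are also known for two-network zero-sum games [8], strongly convex optimization [9] and strongly monotone aggregative games [10].

We show that the theorem in [1] tolerates no asymmetry. The obstruction occurs on every nonsymmetric graph, and tuning does not remove it. Theorem 1 gives a single game that defeats all admissible step sizes, subject to a ratio bound on degenerate graphs. Theorem 2 shows that any fixed tuning is defeated by a Euclidean projection problem with arbitrarily small Lipschitz constants. It covers a general class of proportional-integral schemes, so no gain rule based on Lipschitz constants, as in [7], can repair the algorithm.

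Three classical ideas guide the proofs. A passive network has a symmetric residue at zero frequency [11]; see [12] for passivity in equilibrium seeking. A nonsymmetric stiffness matrix can make an oscillator flutter, as in Merkin's theorem [13]. Noise prevents convergence to unstable points [14]. Loss of passivity alone does not produce a divergent game, because the forward-backward-forward step adds damping of its own. Our main tool is an exact formula for the inverse of the linearized update. For bilinear zero-sum interactions, the dominant term in its trace does not depend on the primal and dual step sizes, and a suitable game makes that term negative.

### A. Basic Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $A^\dagger$ for the pseudoinverse, $e_i$ for the unit vectors and $\mathbf 1$ for an all-ones vector. For an $N\times N$ matrix $A$, let $\bar A=A\otimes I_m$. Let $E=\mathbf 1_N\otimes I_m$, let $\mathcal Z=\ker E^\top$ be the space of stacked vectors whose $N$ blocks sum to zero, and let $Q$ be the orthogonal projector onto $\mathcal Z$.

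## II. Mathematical Setup

### A. Stochastic generalized Nash equilibrium problems

Each of $N\ge2$ agents chooses $u_i\in\mathbb R^{d_i}$ and pays $f_i(u)+g_i(u_i)$, where $f_i(u)=\mathbb E[\hat f_i(u,\xi_i)]$. The agents share $m$ constraints $\sum_iD_iu_i\le\sum_ib_i$. Put $d=\sum_i d_i$, $g(u)=\sum_ig_i(u_i)$, $F=\mathrm{col}(\nabla_{u_i}f_i)$, $\mathbf D=\mathrm{diag}(D_i)$ and $\mathbf b=\mathrm{col}(b_i)$.

**Standing Assumption 1.** Each $g_i$ is proper, convex and lower semicontinuous, with compact domain. Each $f_i$ is convex and continuously differentiable in $u_i$. Some point in the relative interior of $\mathrm{dom}\,g$ satisfies the shared constraints strictly. The map $F$ is monotone and $\ell$-Lipschitz. The sampled gradients are unbiased and have uniformly bounded variance.

These are the assumptions on the game in [1]. A *variational equilibrium* (v-GNE) is a feasible $u^*$ with $\langle F(u^*),u-u^*\rangle+g(u)-g(u^*)\ge0$ for all feasible $u$.

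### B. Distributed GNE via operator splitting

Agent $i$ receives messages from agent $j$ when $w_{ij}>0$.

**Standing Assumption 2.** The matrix $W=[w_{ij}]$ is nonnegative and irreducible.

Let $L=\mathrm{diag}(W\mathbf 1)-W$ and $\kappa=\|L\|$. We call $W$ *balanced* if $L^\top\mathbf 1=0$. Following [1], define

$$
V(u,\mu,\lambda)=\begin{bmatrix}F(u)+\mathbf D^\top\lambda\\ \bar L\lambda\\ \mathbf b+\bar L(\lambda-\mu)-\mathbf Du\end{bmatrix},\qquad
T=\partial g\times\{0\}\times \mathrm N_{\mathbb R^{Nm}_{\ge0}},
$$

where $\mathrm N$ denotes the normal cone. Put $\ell_V=\ell+2\kappa+\|\mathbf D\|$.

Agent $i$ has positive primal, auxiliary and dual step sizes $\gamma_i,\sigma_i,\tau_i$. Let $\Gamma$ multiply each primal coordinate of agent $i$ by $\gamma_i$. Put $\Sigma=\mathrm{diag}(\sigma_i)$, $\Theta=\mathrm{diag}(\tau_i)$ and $\Psi^{-1}=\mathrm{diag}(\Gamma,\bar\Sigma,\bar\Theta)$. Let $h$ be the largest step size. The step sizes are *admissible* if $h\ell_V\le1$, which is twice the range used in [1].

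The RISFBF algorithm is

$$
\begin{aligned}
Z_k&=X_k+\alpha_k(X_k-X_{k-1}),\\
Y_k&=(\mathrm{Id}+\Psi^{-1}T)^{-1}\big(Z_k-\Psi^{-1}\hat V_k(Z_k)\big),\\
X_{k+1}&=(1-\rho_k)Z_k+\rho_k\big[Y_k-\Psi^{-1}\big(\hat V_k'(Y_k)-\hat V_k(Z_k)\big)\big].
\end{aligned}\tag{1}
$$

The estimators $\hat V_k$ and $\hat V'_k$ replace $F$ by averages over two fresh independent batches of $S_k$ samples. The action component of $X_k$ is $u_k$. Components of $Z_k$ and $Y_k$ carry the superscripts $in$ and $md$.

**Standing Assumption 3.** The *schedule* $(\alpha_k,\rho_k,S_k)_k$ is deterministic, with $\alpha_k\ge0$, $\sup_k\alpha_k<\infty$, $\inf_k\rho_k>0$ and $\sum_k1/S_k<\infty$.

The following known results are used only for the sufficiency halves of our corollaries. In (i), the hypotheses are stated as they are used in the proof in [1].

**Proposition 1.** Suppose the batch sizes are increasing.

(i) [1, Thm. 1] Let $W$ be symmetric and $2h\ell_V<1-\nu$ with $\nu\in(0,1)$. Let $(\alpha_k)$ be nondecreasing in $(0,\bar\alpha]$ with $\bar\alpha<1$, and let
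$$\rho_k=\frac{(3-\nu)(1-\bar\alpha)^2}{2(2\alpha_k^2-\alpha_k+1)(1+h\ell_V)}.$$
Then $u_k$ converges almost surely (a.s.) to a v-GNE.

(ii) [2, Thm. 4.1] In (1), let $V$ be any monotone $\ell'$-Lipschitz map with an unbiased oracle of bounded variance, such that $V+T$ has a zero. Let $\Psi^{-1}=hI$ with $4h\ell'<1$. Take constant parameters $\alpha\in(0,1)$ and
$$0<\rho<\frac{5(1-\alpha)^2}{4(2\alpha^2-\alpha+1)(1+h\ell')}.$$
Then $X_k$, started in $\mathrm{dom}\,T$, converges a.s. to a zero of $V+T$.

### C. Proportional-integral schemes

The variable $\mu$ affects the others only through $z=\bar L\mu$. The triple $(u,z,\lambda)$ obeys (1), with the same resolvent and with $\Psi^{-1}V$ replaced by

$$
\mathcal V(u,z,\lambda)=\Big(\Gamma\big(F(u)+\mathbf D^\top\lambda\big),\ \ \bar K\lambda,\ \ \bar\Theta\big(\mathbf b+\bar L_0\lambda-z-\mathbf Du\big)\Big).\tag{2}
$$

Here the proportional gain is $L_0=L$ and the integral gain is $K=L\Sigma L$.

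More generally, a *PI scheme* is this recursion on $\mathsf X=\mathbb R^d\times\mathcal Z\times\mathbb R^{Nm}$, with any positive $\gamma_i,\tau_i$ and any real $N\times N$ matrices $L_0,K$ such that

$$
L_0\mathbf 1=L_0^\top\mathbf 1=0,\qquad \ker K=\ker K^\top=\mathrm{span}\,\mathbf 1,\qquad \det\big(I+\Theta(K-L_0)\big)\ne0.\tag{3}
$$

The last condition holds whenever the $\tau_i$ are small. The class allows signed weights and different graphs for the two gains.

## III. The algorithm on directed graphs

We say that a scheme *fails* on a game with a unique v-GNE $u^*$ if, for every schedule, there is $c>0$ such that, from every initial state,

$$\limsup_{k\to\infty}\|u_k-u^*\|\ge c\quad\text{a.s.}$$

Call $W$ *degenerate* if it is balanced and two columns of $L^\dagger-(L^\dagger)^\top$ coincide.

**Theorem 1.** Let $W$ be nonsymmetric and $\chi\ge1$. There is a game with two shared constraints, bilinear pairwise zero-sum interactions, additive Gaussian noise and a unique v-GNE, on which RISFBF fails for all admissible step sizes with $\max_i\sigma_i\le\chi\min_i\sigma_i$. If $W$ is not degenerate, there is one such game on which RISFBF fails for all admissible step sizes.

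*Proof.* See Section V-C. ∎

When the tuning is fixed before the game, neither strategic interaction nor a lack of strong monotonicity is needed. Call a game a *projection game* if each $g_i$ is the indicator of a box and, up to constants, $f_i(u)=\frac\eta2\|u_i-u_i^\circ\|^2$ for some points $u_i^\circ$ and a common $\eta>0$.

**Theorem 2.** Every PI scheme with $K\ne K^\top$ fails, for each $\ell_0>0$, on some projection game with additive Gaussian noise and $\ell+\|\mathbf D\|\le\ell_0$.

*Proof.* See Section V-D. ∎

**Corollary 1.** Fix $W$ and step sizes with $4h\kappa<1$. With the schedules of Proposition 1(i), the actions generated by RISFBF converge a.s. to a v-GNE in every game with $2h\ell_V<1$ if and only if $W$ is symmetric. The same holds if only projection games are considered.

Agents can restore symmetry by relaying messages. A PI scheme is *$r$-hop* if $K_{ij}=(L_0)_{ij}=0$ whenever a message from $j$ cannot reach $i$ within $r$ hops. Let $\mathcal G_r$ be the undirected graph joining two agents when each can reach the other within $r$ hops. Let $r^*$ be the least $r$ for which $\mathcal G_r$ is connected.

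**Corollary 2.** Let $\ell_0>0$.

(i) If $r<r^*$, every $r$-hop PI scheme fails on some projection game with $\ell+\|\mathbf D\|\le\ell_0$.

(ii) Some $r^*$-hop PI scheme, with a suitable schedule and started in $\mathsf X\cap\mathrm{dom}\,T$, converges a.s. to a v-GNE in every game with $\ell+\|\mathbf D\|\le\ell_0$.

On the directed ring with $N\ge3$ agents, $r^*=\lfloor N/2\rfloor+1$.

*Proof of the corollaries.* See Section V-E. ∎

**Remark 1.** For unbalanced $W$, the failure is the familiar bias toward a reweighted problem. The substance of Theorem 1 is the balanced case, where the equilibrium is a fixed point but is unstable. Directed rings with unit weights and $N\ge3$ are balanced and not degenerate. Indeed, $L^\dagger-(L^\dagger)^\top$ is then circulant, with zero diagonal and entry $1-2j/N$ at offset $j=1,\dots,N-1$, so its columns peak in different rows.

## IV. A numerical example

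Take three agents, indexed modulo 3, and weights

$$w_{i,i+1}=1-\delta,\qquad w_{i,i-1}=1+\delta,\qquad 0<\delta\le1.$$

Agent $i$ chooses $u_i=(x_i,v_i)\in[-1,1]\times\{0\}$, subject to $\sum_i(x_i+v_i)\le0$. Its sampled cost is

$$\hat f_i=\frac{\delta}{150}\,x_i(x_{i+1}-x_{i-1})-(x_i+v_i)+\xi_i^\top u_i,\qquad \xi_i\sim\mathcal N(0,I_2).$$

The unique v-GNE is $0$. With all weights equal to one, RISFBF converges to it by Proposition 1(i). With the weights above, RISFBF fails for all admissible step sizes, however small $\delta$ is. Section V-C verifies this in closed form.

The nonzero Laplacian eigenvalues are $3\pm\mathrm i\sqrt3\,\delta$. For $\delta<1$ they lie strictly inside the stability sector of [7]. The role of the fixed coordinates $v_i$ is explained in Remark 2.

## V. Analysis

### A. Preparatory facts

We first show that no choice of auxiliary step sizes can symmetrize the integral gain.

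**Lemma 1.** Let $W$ be balanced. Write $P=L^\dagger=H+A$ with $H$ symmetric and $A$ skew-symmetric. Put $\pi=\Sigma^{-1}\mathbf 1$ and

$$G=\Sigma^{-1}-\frac{\pi\pi^\top}{\mathbf 1^\top\pi}=\sum_{i<j}\frac{\pi_i\pi_j}{\mathbf 1^\top\pi}(e_i-e_j)(e_i-e_j)^\top.\tag{4}$$

(i) On $\mathbf 1^\perp$ we have $H\succ0$ and $(\max_i\sigma_i)^{-1}I\preceq G\preceq(\min_i\sigma_i)^{-1}I$.

(ii) The matrix $K=L\Sigma L$ satisfies $K^\dagger=PGP$ and $\mathrm{tr}(LK^\dagger)=\mathrm{tr}(GH)$. If $2h\kappa\le1$, then (3) holds with $L_0=L$.

(iii) With $\Omega_0=H^\dagger AH^\dagger$ and $\Delta=A^\top H^\dagger A\succeq0$,
$$\mathrm{tr}(\Omega_0K^\dagger)=-2\,\mathrm{tr}(G\Delta).$$
In particular, $K$ is nonsymmetric whenever $W$ is.

*Proof.* (i) The matrix $L+L^\top$ is the Laplacian of a connected undirected graph. Hence $L$ is invertible on $\mathbf 1^\perp$ with inverse $P$, and $P\mathbf 1=P^\top\mathbf 1=0$. For $0\ne y\perp\mathbf 1$ we have $y^\top Hy=(Py)^\top L(Py)>0$. The bounds on $G$ follow from $y^\top Gy=\min_c\sum_i(y_i-c)^2/\sigma_i$.

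(ii) Since $LPG=G$ and $L\Sigma G=L$, we have $K(PGP)=LP$, the projector onto $\mathbf 1^\perp$. Both $K$ and $PGP$ annihilate $\mathbf 1$ on either side. This gives the kernels in (3) and $K^\dagger=PGP$. Then $\mathrm{tr}(LK^\dagger)=\mathrm{tr}(GP)=\mathrm{tr}(GH)$. Finally, $\|\Theta(K-L)\|\le h^2\kappa^2+h\kappa<1$ when $2h\kappa\le1$.

(iii) Since $\Omega_0$ is skew-symmetric, the symmetric part of $P\Omega_0P$ is
$$H\Omega_0A+A\Omega_0H=2AH^\dagger A=-2\Delta.$$
Thus $\mathrm{tr}(\Omega_0PGP)=\mathrm{tr}(GP\Omega_0P)=-2\,\mathrm{tr}(G\Delta)$. If $W$ is nonsymmetric, then $A\neq0$ and this trace is negative by (i). It would vanish if $K^\dagger$ were symmetric. ∎

All our examples are *test games*, defined as follows. Agent $i$ chooses $u_i=(x_i,v_i)\in\mathbb R^{p_i}\times\mathbb R^m$, and $g_i$ is the indicator of $[-1,1]^{p_i}\times\{0\}$. The constraint data are $D_i=[\,C_i\mid\beta I_m\,]$ with $\beta>0$, and $\mathbf b\in\mathcal Z$. Unless stated otherwise, $\mathbf b=0$. The costs are

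$$\hat f_i=\sum_{j\ne i}x_i^\top M_{ij}x_j+\frac\eta2\|u_i\|^2-\mathbf 1^\top D_iu_i+\xi_i^\top u_i.$$

Here $\eta\ge0$, the matrix $M=[M_{ij}]$ is skew-symmetric with zero diagonal blocks, and the $\xi_i$ are independent standard Gaussian vectors. Put

$$\mathbf C=\mathrm{diag}(C_i),\qquad C=E^\top\mathbf C=[C_1|\cdots|C_N],\qquad \Lambda=\begin{bmatrix}M+\eta I&C^\top\\-C&0\end{bmatrix}.$$

**Lemma 2.** Suppose each $C_i$ has full row rank. Then the test game satisfies Standing Assumption 1. If $\eta>0$ or $\Lambda$ is invertible, its unique v-GNE is $0$.

*Proof.* The map $F(u)=(Mx,0)+\eta u-\mathbf D^\top\mathbf 1$ is affine and monotone. Since $C$ is onto, some small $x$ has $Cx<0$. The remaining requirements are immediate.

Feasible points satisfy $Cx\le0$, so $\langle F(0),u\rangle=-\mathbf 1^\top Cx\ge0$ and $0$ is a v-GNE. Any v-GNE $u=(x,0)$ satisfies
$$0\le\langle F(u),-u\rangle=-\eta\|x\|^2+\mathbf 1^\top Cx.$$
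Hence $Cx=0$, and $x=0$ if $\eta>0$.

Let $\eta=0$. The solution set of a continuous monotone variational inequality is convex, so we may shrink $x$ into the interior of the box. The variational inequality then gives $Mx\perp\ker C$. Thus $\Lambda(x,c)=0$ for some $c$, and $x=0$. ∎

In a test game, (2) reads $\mathcal V(X)=J(X-X^*)$, where $X^*=(0,0,\mathbf b,\mathbf 1)$ and

$$J(x,v,z,\lambda)=\Big(\Gamma(Mx+\eta x+\mathbf C^\top\lambda),\ \ \Gamma(\eta v+\beta\lambda),\ \ \bar K\lambda,\ \ \bar\Theta(\bar L_0\lambda-z-\mathbf Cx-\beta v)\Big).$$

From now on the iterates are written in these coordinates. The errors $U_k,U_k'$ in the two evaluations of $\mathcal V$ are independent nondegenerate Gaussian vectors in the $(x,v)$-subspace. They are independent across $k$. They tend to zero a.s., because their second moments are summable. The last line of (1) becomes

$$(Z_k-X_{k+1})/\rho_k=(I-J)(Z_k-Y_k)+U_k'-U_k.\tag{5}$$

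Call iteration $k$ *interior* if $x_k^{md}$ lies in the open box and $\lambda_k^{md}>0$. Let $\Pi$ be the projector that sets $v$ to zero. At an interior iteration,
$$Y_k-X^*=\Pi\big((I-J)(Z_k-X^*)-U_k\big).$$
Substituting into (5) gives

$$X_{k+1}-X^*=(I-\rho_k\Phi)(Z_k-X^*)-\rho_k\Xi_k,\tag{6}$$

where
$$\Phi=(I-J)\big(I-\Pi(I-J)\big),\qquad \Xi_k=U_k'+\big((I-J)\Pi-I\big)U_k.$$

For a PI scheme, we regard $J$ and $\Phi$ as linear maps of $\mathsf X$. The next lemma does not require the $C_i$ to have full row rank.

**Lemma 3 (Inverse formula).** Consider a PI scheme and a test game for which $I-J$ and $\Lambda$ are invertible. Then

$$\Phi^{-1}=(I-J)^{-1}+B_0+B_1\Lambda^{-1}B_2,\tag{7}$$

where, for $\varphi=(\varphi^x,\varphi^v,\varphi^z,\varphi^\lambda)\in\mathsf X$,

$$
\begin{aligned}
B_0\varphi&=\big(0,\ 0,\ \bar L_0\bar K^\dagger\varphi^z-Q\bar\Theta^{-1}\varphi^\lambda,\ \bar K^\dagger\varphi^z\big),\\
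B_1(x,c)&=\big(x,\ 0,\ -Q\mathbf Cx,\ Ec\big),\\
B_2\varphi&=\big(\Gamma^{-1}\varphi^x-\mathbf C^\top\bar K^\dagger\varphi^z,\ E^\top\bar\Theta^{-1}\varphi^\lambda\big).
\end{aligned}
$$

Moreover, with $\vartheta=\sum_i1/\tau_i$,

$$\mathrm{tr}\,B_0=m\,\mathrm{tr}(L_0K^\dagger),\qquad B_2B_1=\mathrm{diag}\big(\Gamma^{-1}+\mathbf C^\top\bar K^\dagger\mathbf C,\ \vartheta I_m\big).\tag{8}$$

*Proof.* Given $Z\in\mathsf X$, put $Y=\Pi(I-J)Z$ and $\varphi=\Phi Z=(I-J)(Z-Y)$. Then $Z=(I-J)^{-1}\varphi+Y$ and $\Pi\varphi=\Pi JY$. With $Y=(x,0,z,\lambda)$, the latter identity reads

$$(M+\eta I)x+\mathbf C^\top\lambda=\Gamma^{-1}\varphi^x,\qquad \bar K\lambda=\varphi^z,\qquad \bar L_0\lambda-z-\mathbf Cx=\bar\Theta^{-1}\varphi^\lambda.$$

The second equation gives $\lambda=\bar K^\dagger\varphi^z+Ec$ for some $c\in\mathbb R^m$. The first equation, together with $E^\top$ applied to the third, gives $\Lambda(x,c)=B_2\varphi$. Applying $Q$ to the third gives
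$$z=\bar L_0\bar K^\dagger\varphi^z-Q\bar\Theta^{-1}\varphi^\lambda-Q\mathbf Cx.$$
Thus $Y=B_0\varphi+B_1\Lambda^{-1}B_2\varphi$. The right side of (7) is therefore a left inverse of $\Phi$, hence its inverse. The identities (8) follow from the definitions and $\bar K^\dagger Q=\bar K^\dagger$. ∎

### B. From instability to almost sure failure

Instability of the full state does not by itself exclude convergence of the actions. We show that nearly convergent actions force the full state into the linear regime.

**Lemma 4.** Consider a test game in which each $C_i$ has full row rank and $\eta\gamma_i<1$ for all $i$. Run either RISFBF or a PI scheme. There are constants $a_0,c_0>0$, independent of the initial state, with the following property. Almost surely on the event $a:=\limsup_k\|u_k\|<a_0$, all but finitely many iterations are interior and
$$\limsup_k\|Z_k-X^*\|\le c_0a.$$

*Proof.* Work on the event that $U_k,U_k'\to0$ and $a<\infty$. Write $y_k=O(a)$ if $\limsup_k\|y_k\|$ is at most $a$ times a constant depending only on the game, the scheme, $\sup_k\alpha_k$ and $\inf_k\rho_k$.

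We have $u_k^{in}=O(a)$ and $(u_k^{in}-u_{k+1})/\rho_k=O(a)$. With $s_k=Z_k-Y_k$, the primal rows of (5) give

$$(I-\eta\Gamma)s_k^v-\beta\Gamma s_k^\lambda=O(a),\qquad \big(I-\Gamma(M+\eta I)\big)s_k^x-\Gamma\mathbf C^\top s_k^\lambda=O(a).\tag{9}$$

Since $v_k^{md}=0$, we have $s_k^v=O(a)$, and hence $s_k^\lambda=O(a)$. The matrix $\Gamma^{-1}-\eta I-M$ has a positive definite symmetric part, so it is invertible. Therefore $s_k^x=O(a)$ and $x_k^{md}=O(a)$.

If $a$ is small, $x_k^{md}$ eventually lies in the open box. Then
$$s_k^x=\Gamma\big((M+\eta I)x_k^{in}+\mathbf C^\top(\lambda_k^{in}-\mathbf 1)\big)+U_k^x.$$
As $\mathbf C^\top$ is injective, $\lambda_k^{in}-\mathbf 1=O(a)$, and so $\lambda_k^{md}-\mathbf 1=O(a)$.

If $a$ is small, $\lambda_k^{md}$ is thus eventually positive. Then
$$s_k^\lambda=\bar\Theta\big(\mathbf b+\bar L_0\lambda_k^{in}-z_k^{in}-\mathbf Du_k^{in}\big).$$
Since $L_0\mathbf 1=0$, this gives $z_k^{in}-\mathbf b=O(a)$. ∎

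**Proposition 2.** Consider a PI scheme and a test game that satisfies the hypotheses of Lemma 4 and has $0$ as its unique v-GNE. If $\Phi$ has an eigenvalue $\omega$ with $\mathrm{Re}\,\omega<0$, the scheme fails on this game.

*Proof.* Let $q\ne0$ be a complex-valued linear functional on $\mathsf X$ with $q\Phi=\omega q$.

*Step 1: the noise excites this mode.* Suppose $q\Xi_k$ vanishes identically as a function of $(U_k,U_k')$. Then $q$ vanishes on the $(x,v)$-subspace, and $qJ$ vanishes on the $x$-subspace. We have
$$J(x,0,0,0)=\big(\Gamma(M+\eta I)x,\ 0,\ 0,\ -\bar\Theta\mathbf Cx\big),\tag{10}$$
and $\mathbf C$ is onto. Hence $q$ also vanishes on the $\lambda$-subspace.

So $q$ depends only on $z$, and $q'=qJ$ depends only on $\lambda$. It follows that
$$\omega q=q\Phi=(q-q')J=q'-q'J.$$
Evaluating on the $x$-subspace and using (10) again gives $q'=0$. Then $\omega q=0$, a contradiction. Therefore the real or imaginary part of $q\Xi_k$ is a nondegenerate Gaussian variable.

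*Step 2: inertia and relaxation cannot damp it.* Fix $k_0$. Set $c_{k_0}=0$ and $c_{k_0+1}=1$, and for $k>k_0$ define
$$\hat c_k=(1+\alpha_k)c_k-\alpha_kc_{k-1},\qquad c_{k+1}=(1-\rho_k\omega)\hat c_k.$$
If $|c_k|\ge|c_{k-1}|$, the triangle inequality gives $|\hat c_k|\ge|c_k|$. Hence $|c_{k+1}|\ge(1+\rho_k|\mathrm{Re}\,\omega|)\,|c_k|$. By induction, $|\hat c_k|\to\infty$.

*Step 3: conclusion.* Put $y_k=q(X_k-X^*)$ for $k=k_0-1,k_0$. For $k\ge k_0$ define
$$\hat y_k=(1+\alpha_k)y_k-\alpha_ky_{k-1},\qquad y_{k+1}=(1-\rho_k\omega)\hat y_k-\rho_k\,q\Xi_k.$$
For $k>k_0$, the variable $\hat y_k$ is the sum of $-\rho_{k_0}\hat c_k\,q\Xi_{k_0}$ and a variable independent of $\Xi_{k_0}$. By Steps 1 and 2, for every $R>0$,
$$\mathbb P(|\hat y_k|\le R)\le\sup_{w\in\mathbb C}\mathbb P\Big(|q\Xi_{k_0}-w|\le \frac{R}{\rho_{k_0}|\hat c_k|}\Big)\longrightarrow0.$$
Thus $(\hat y_k)$ is a.s. unbounded.

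If all iterations from $k_0$ on are interior, (6) gives $\hat y_k=q(Z_k-X^*)$. Taking the union over $k_0$, the probability is zero that $(Z_k)$ is bounded and all but finitely many iterations are interior. By Lemma 4, $\limsup_k\|u_k\|\ge a_0$ a.s. ∎

**Remark 2.** The fixed coordinates $v_i$ serve only to control $x_k^{md}$ by $u_k$ in (9). If they are deleted, then $\Pi=I$, and Lemma 4 holds with $a=\limsup_k(\|u_k\|+\|u_k^{md}\|)$. In that case $s_k^x=O(a)$ directly, and the second relation in (9) gives $s_k^\lambda=O(a)$. The other arguments are unchanged. So with full-dimensional boxes, $u_k$ and $u_k^{md}$ a.s. do not both converge to the v-GNE.

### C. Proof of Theorem 1

We use test games with $C_i=I_m$, $\beta=1$ and $\eta=0$, in which $QMQ$ is invertible on $\mathcal Z$. In such a game, $\Lambda(x,c)=(y,0)$ forces $x\in\mathcal Z$ and $QMx=Qy$, so $x=(QMQ)^\dagger y$. Hence $\Lambda$ is invertible, and its inverse is skew-symmetric with upper left block $(QMQ)^\dagger$. By Lemma 2, the v-GNE is unique.

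**Lemma 5 (Trace bound).** Let $W$ be balanced and $n=\dim\mathsf X$. In such a game, all admissible step sizes satisfy

$$\mathrm{tr}\,\Phi^{-1}\le\frac{3n}{\kappa(N-1)}\,\mathrm{tr}\,G+m\,\mathrm{tr}(GH)+\mathrm{tr}\big((QMQ)^\dagger\bar K^\dagger\big).\tag{11}$$

*Proof.* Admissibility gives $2h\kappa\le1$, so RISFBF is a PI scheme by Lemma 1(ii).

The $(\mu,\lambda)$ block of the Jacobian $\nabla V$ is $\left[\begin{smallmatrix}0&1\\-1&1\end{smallmatrix}\right]\otimes\bar L$, of norm $\frac{1+\sqrt5}2\kappa<\frac53\kappa$. Thus
$$\|\Psi^{-1}\nabla V\|\le h(\ell_V-\kappa/3)\le1-h\kappa/3.$$
The map $J$ is induced by $\Psi^{-1}\nabla V$ through the surjection $(u,\mu,\lambda)\mapsto(u,\bar L\mu,\lambda)$, so its eigenvalues obey the same bound. Hence $I-J$ is invertible, and
$$\mathrm{tr}\,(I-J)^{-1}\le\frac{3n}{h\kappa}\le\frac{3n}{\kappa(N-1)}\,\mathrm{tr}\,G,$$
where the last step uses Lemma 1(i).

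By (8) and Lemma 1(ii), $\mathrm{tr}\,B_0=m\,\mathrm{tr}(GH)$. A skew-symmetric matrix has zero trace against a diagonal one, so (8) also gives
$$\mathrm{tr}(B_1\Lambda^{-1}B_2)=\mathrm{tr}(\Lambda^{-1}B_2B_1)=\mathrm{tr}\big((QMQ)^\dagger\bar K^\dagger\big).$$
Now take traces in (7). ∎

*The balanced case.* Let $m=2$ and $\mathsf R=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. With $\Omega_0$ from Lemma 1, set
$$\Omega=\Omega_0\otimes I_2+(1+\|\Omega_0\|)\Big(I-\tfrac1N\mathbf 1\mathbf 1^\top\Big)\otimes\mathsf R.$$
This matrix is skew-symmetric and vanishes on $\mathcal Z^\perp$. It is invertible on $\mathcal Z$, where its second term is $1+\|\Omega_0\|$ times an isometry.

The diagonal $2\times2$ blocks of the skew-symmetric matrix $\Omega^\dagger$ have the form $\theta_i\mathsf R$. For $t>0$ define
$$M=\frac1t\Big(\Omega^\dagger-\tfrac12(\theta\mathbf 1^\top+\mathbf 1\theta^\top)\otimes\mathsf R\Big).$$
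Then $M$ is skew-symmetric with zero diagonal blocks, and $(QMQ)^\dagger=t\Omega$. It does not depend on the step sizes.

Since $\mathrm{tr}\,\mathsf R=0$, Lemma 1(iii) gives $\mathrm{tr}(\Omega\bar K^\dagger)=-4\,\mathrm{tr}(G\Delta)$. By (11),

$$\mathrm{tr}\,\Phi^{-1}\le\Big(\frac{3n}{\kappa(N-1)}+2\|H\|\Big)\mathrm{tr}\,G-4t\,\mathrm{tr}(G\Delta).\tag{12}$$

In both cases of the theorem, $\mathrm{tr}(G\Delta)\ge c_1\,\mathrm{tr}\,G$ for a constant $c_1>0$ independent of the step sizes:

- Under the ratio bound, Lemma 1(i) allows $c_1=\mathrm{tr}\,\Delta/(\chi(N-1))$.
- If $W$ is not degenerate, then $A(e_i-e_j)\ne0$ for all $i\neq j$. By (4), we may take $c_1=\frac12\min_{i<j}(e_i-e_j)^\top\Delta(e_i-e_j)$, without any ratio bound.

Hence one sufficiently large $t$ makes (12) negative for all the step sizes in question. Then $\Phi^{-1}$ has an eigenvalue with negative real part, and so does $\Phi$. Proposition 2 gives failure.

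*The unbalanced case.* The range of $L$ has dimension at most $N-1$ and differs from $\mathbf 1^\perp$. So there is $\mathbf b\in\mathcal Z\setminus\mathrm{range}\,\bar L$. Use this $\mathbf b$ in the game above, with $\Omega_0=0$ and $t=1$. Since $z_k^{in}\in\mathrm{range}\,\bar L$, Lemma 4 gives

$$\limsup_k\|u_k\|\ge\min\big\{a_0,\ \mathrm{dist}(\mathbf b,\mathrm{range}\,\bar L)/c_0\big\}>0\quad\text{a.s.}\tag{13}$$

This completes the proof of Theorem 1. ∎

*Verification of the example in Section IV.* Here $m=1$ and $n=11$, and $L$ and $M$ are circulant. On the vector $(e^{2\pi\mathrm ij/3})_j$ their eigenvalues are $l=3+\mathrm i\sqrt3\,\delta$ and $\mathrm i\sqrt3\,\delta/150$. Thus $\kappa=|l|$ and $9\le|l|^2\le12$.

The last two terms of (11) sum to $\mathrm{tr}\big(G(P+PM^\dagger P)\big)$. On $\mathbf 1^\perp$, the symmetric part of $P+PM^\dagger P$ is the identity times
$$\mathrm{Re}\Big(\frac1l+\frac{150}{\mathrm i\sqrt3\,\delta\,l^2}\Big)=\frac3{|l|^2}-\frac{900}{|l|^4}\le-6.$$
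Hence $\mathrm{tr}\,\Phi^{-1}\le(5.5-6)\,\mathrm{tr}\,G<0$, and Proposition 2 applies.

### D. Proof of Theorem 2

We take $M=0$. The rotation that $M$ supplied above will now come from primal-dual oscillations along weakly scaled constraints.

*Step 1: an auxiliary game.* Let $p_i=1$, $m=N$ and $\eta=0$. Let the columns of $O\in\mathbb R^{N\times(N-1)}$ form a basis of $\mathbf 1^\perp$, to be chosen in Step 2. For $\varepsilon>0$ put

$$C=\begin{bmatrix}\beta\mathbf 1^\top\\ \varepsilon O^\dagger\end{bmatrix},\qquad\text{so that}\qquad C^{-1}=\Big[\ \tfrac1{N\beta}\mathbf 1\ \Big|\ \tfrac1\varepsilon O\ \Big].$$

At $\varepsilon=0$, the map $J$ does not depend on $O$. If also $\beta=0$, a vector in $\ker(I-J)$ has $u=0$, $z=\bar K\lambda$ and $\big(I+\bar\Theta(\bar K-\bar L_0)\big)\lambda=0$. It is zero by (3). We may therefore fix $\beta\in(0,\ell_0/2)$ such that $I-J$ is invertible at $\varepsilon=0$.

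As $\varepsilon\to0$, we have $\varepsilon C^{-1}\to O_0:=[\,0\mid O\,]$ and $C_i\to\beta e_1$. By (8),
$$B_2B_1\to\mathrm{diag}(\mathcal M,\vartheta I),\qquad \mathcal M:=\mathrm{diag}(1/\gamma_i)+\beta^2K^\dagger.$$
By (7), $\varepsilon\Phi^{-1}$ converges to $\lim B_1(\varepsilon\Lambda^{-1})B_2$. The nonzero eigenvalues of this limit are those of

$$\lim_{\varepsilon\to0}\varepsilon\Lambda^{-1}B_2B_1=\begin{bmatrix}0&-\vartheta O_0\\O_0^\top\mathcal M&0\end{bmatrix}.$$

They are $\pm\sqrt{-\vartheta\zeta}$, where $\zeta$ ranges over the nonzero eigenvalues of $O^\top\mathcal MO$. If some $\zeta$ lies outside $[0,\infty)$, one of its two square roots has negative real part. By continuity, $\Phi$ then has an eigenvalue with negative real part for all small $\varepsilon>0$.

*Step 2: choice of the basis.* Having an eigenvalue outside $[0,\infty)$ is an open condition. It is therefore enough to find a suitable $O$ with columns in $\mathbf 1^\perp$, and then perturb it into a basis.

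If $o^\top\mathcal Mo<0$ for some $o\perp\mathbf 1$, take $O=[\,o\mid0\,]$.

Otherwise, the symmetric part of $\mathcal M$ is positive semidefinite on $\mathbf 1^\perp$. Its skew-symmetric part is nonzero there, because $K\ne K^\top$. Choose a plane in $\mathbf 1^\perp$ on which the skew-symmetric form is nonzero, and a basis $o_1,o_2$ of that plane that diagonalizes the symmetric form. In the basis $(so_1,o_2/s)$, the form of $\mathcal M$ has the matrix

$$\begin{bmatrix}s^2a_1&a_3\\-a_3&a_2/s^2\end{bmatrix},\qquad a_1,a_2\ge0,\quad a_3\ne0.$$

Some $s>0$ satisfies $|s^2a_1-a_2/s^2|<2|a_3|$, and then the eigenvalues are nonreal. Take $O=[\,so_1\mid o_2/s\mid0\,]$.

*Step 3: a projection game.* Fix a small $\varepsilon>0$ such that $\Phi$ has an eigenvalue with negative real part and $\|\mathbf D\|<\ell_0$. This is possible because $\|\mathbf D\|\to\sqrt2\beta$.

Give each agent $m$ further $x$-coordinates, replace $C_i$ by $[\,C_i\mid\varepsilon'I_m\,]$, and let $\eta$ vary. At $\varepsilon'=\eta=0$, the new coordinates contribute zero rows and columns to $J$. The new $\Phi$ is then the direct sum of the old one and a zero block.

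Since $\Phi$ is continuous in $(\varepsilon',\eta)$, it keeps an eigenvalue with negative real part for small positive $\varepsilon'$ and $\eta$. For such values each $C_i$ has full row rank, $\eta\gamma_i<1$, and $\ell+\|\mathbf D\|\le\ell_0$ with $\ell=\eta$. This is a projection game with $u_i^\circ=D_i^\top\mathbf 1/\eta$. Lemma 2 and Proposition 2 complete the proof. ∎

### E. Proofs of the corollaries

*Corollary 1.* Sufficiency is Proposition 1(i), whose schedules satisfy Standing Assumption 3. For necessity, choose $\ell_0>0$ with $2h(2\kappa+\ell_0)<1$.

If $W$ is balanced and nonsymmetric, Lemma 1 shows that RISFBF is a PI scheme with $K\ne K^\top$. Theorem 2 then applies.

If $W$ is unbalanced, take the test game with $m=p_i=1$, $M=0$, $C_i=\beta$, small $\beta,\eta>0$, and $\mathbf b\in\mathcal Z\setminus\mathrm{range}\,L$. It is a projection game with $\ell+\|\mathbf D\|\le\ell_0$, and Lemma 4 gives (13). ∎

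*Corollary 2.* (i) Suppose an $r$-hop scheme has a symmetric $K$. Then $K$ is block diagonal with respect to the components of $\mathcal G_r$. Since $K\mathbf 1=0$, it annihilates the indicator vector of each component. By (3), $\mathcal G_r$ is connected. So $r<r^*$ forces $K\ne K^\top$, and Theorem 2 applies.

(ii) Let $L_*$ be the Laplacian of $\mathcal G_{r^*}$. Take $\gamma_i=\tau_i=h$, $L_0=L_*$ and $K=hL_*$, which satisfy (3) for small $h$. Under the substitution $z=\bar L_*^{1/2}\mu$, this scheme is (1) with $\Psi^{-1}=hI$ and

$$V_*(u,\mu,\lambda)=\big(F(u)+\mathbf D^\top\lambda,\ \ \bar L_*^{1/2}\lambda,\ \ \mathbf b+\bar L_*\lambda-\bar L_*^{1/2}\mu-\mathbf Du\big).$$

This map is monotone, with a Lipschitz bound depending only on $\ell_0$ and $L_*$. At a zero of $V_*+T$ the multipliers agree, and summing the last row over the agents gives the Karush-Kuhn-Tucker conditions of a v-GNE. Conversely, these conditions have a solution by Standing Assumption 1. It extends to a zero of $V_*+T$, because $\mathrm{range}\,\bar L_*^{1/2}=\mathcal Z$. Proposition 1(ii) now applies for small $h$.

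On the directed ring, $\mathcal G_r$ joins the agents at offsets $j$ with $N-r\le j\le r$. For $r\le\lfloor N/2\rfloor$ it is empty or a matching, hence disconnected. For $r=\lfloor N/2\rfloor+1$ it contains two consecutive offsets, hence is connected. ∎

## VI. Conclusion

The convergence theorem for RISFBF holds on a strongly connected graph exactly when the weights are symmetric. On nonsymmetric graphs that are not degenerate, a single monotone game defeats every admissible tuning. Within the class of PI schemes, a directed network can handle all monotone games of a given Lipschitz bound only by relaying messages far enough to build a symmetric integral gain.

These results concern the iteration (1) and its PI variants, and do not exclude methods with further internal states, such as tracking schemes. We do not know whether the ratio bound in Theorem 1 can be removed for degenerate graphs.
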